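# Optimal detection of diagonal disturbances between high dimensional covariance matrices under arbitrary dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how small a diagonal difference $\Delta$ between two $p\times p$ covariance matrices can be detected from two samples of size $n$, when the variances are bounded and the correlations are arbitrary and unknown. For normal data with $\log p\le n$ and each fixed integer $q\ge1$, the minimax separation rate for $|\mathrm{tr}\,\Delta^q|$ is
$$\sqrt p/n^{q/2}+p/n^q .$$
The first term is the rate for independent coordinates, so unknown dependence leaves the rate unchanged exactly when $p=O(n^q)$. For $q=1,2$, which give the two terms of the random integration measure, the rate is also attained without normality, under a factor model with eight moments. The upper bounds use pairs of triangular filters that reduce correlated noise and preserve diagonal signals. The lower bound shows that a shift $rI_p$ with $r=o(1/n)$ can be hidden from every test.

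*Key words and phrases:* Arbitrary dependence, Covariance matrix, Diagonal disturbance, Minimax rate, Random integration.

## 1. Introduction

When two groups of subjects share a signal but are measured with different amounts of independent noise, their covariance matrices differ only on the diagonal. The shared part may be strongly correlated, and it cannot be estimated consistently when there are many more variables than subjects. We determine how much this unknown part obstructs the comparison.

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ be independent samples in $\mathbb R^p$ with covariance matrices $\Sigma_1$ and $\Sigma_2$, and put $\Delta=\Sigma_1-\Sigma_2$. We test
$$H_0:\Delta=0\quad\text{vs}\quad H_1:\Delta=\mathrm{diag}(\delta_1,\dots,\delta_p)\ne0. \tag{1.1}$$
Equal sample sizes only simplify notation. For comparable sizes, use the smaller one in the upper bounds and the larger one in the lower bounds.

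Li and Chen (2012) based a test on $\mathrm{tr}\,\Delta^2$. Wu and Li (2015) used random projections to gain power against small diagonal changes. Jiang et al. (2023) integrated over all projections and obtained the measure
$$RI=(\mathrm{tr}\,\Delta)^2+2\,\mathrm{tr}\,\Delta^2,$$
with diagonal disturbances as their main target. Their general condition for consistency is $RI\gg(\mathrm{tr}\,\Sigma_1^2+\mathrm{tr}\,\Sigma_2^2)/n$, and their Condition E2 excludes dominant eigenvalues. For variances of order one, this threshold ranges from $p/n$ to $p^2/n$ as the correlations grow.

Other ways of adding up weak signals also restrict the dependence. These include the higher order U-statistics of He et al. (2021) and the thresholding test of Chen, Guo and Qiu (2019). The maximum test of Chang et al. (2017) allows general correlations, but aims at individually large entries. Hall and Jin (2010) showed that decorrelation helps in detecting mean shifts when the correlation is known or estimable. Shu and Zhu (2026) recently used linear transformations in covariance testing. Their result for an estimated transformation requires $p^2=o(n)$ and consistency in operator norm.

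We place no condition on the correlations. With variances at most one and $q$ fixed, put
$$\rho_q=\sqrt p/n^{q/2}+p/n^q. \tag{1.2}$$
We prove three results.

1. For normal data and all $n,p$, a polynomial time test detects every diagonal $\Delta$ with $|\mathrm{tr}\,\Delta^q|\ge C\rho_q$.
2. For $q=1,2$, the same holds under the moment model E1 of Jiang et al. (2023), without E2.
3. For normal data with $\log p\le n$, no test improves on the order $\rho_q$.

The first term of (1.2) is familiar from the Gaussian sequence model (Ingster and Suslina, 2003). To our knowledge, the second term is new, and so is the attainment of the first under arbitrary dependence.

Section 2 constructs the statistic and states the results. Section 3 discusses their limits. All proofs are in the Supplementary Materials at the end.

## 2. Methodology and main results

Write $\circ$ for the entrywise product, $\langle A,B\rangle=\mathrm{tr}(A^\top B)$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Let $\Sigma=(\Sigma_1+\Sigma_2)/2$.

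Decorrelating the data by a matrix $H$ turns $\Delta$ into $H\Delta H^\top$, which mixes the $\delta_j$. We avoid this by using different matrices on the two sides. If $H^-$ is unit lower triangular and $H^+$ is unit upper triangular, then $H^-\circ H^+=I$. Hence
$$\{H^-\Lambda (H^+)^\top\}_{jj}=\Lambda_{jj}\quad\text{for every diagonal matrix }\Lambda. \tag{2.1}$$

We take $H^\pm$ to be ridge versions of the modified Cholesky factors of Pourahmadi (1999). Given $B\succeq0$ and $\kappa\ge1$, form the groups $I_g=\{j:2^{g-1}<B_{jj}\le2^g\}$ for $g\in\mathbb Z$, and let $B_{[g]}$ be the principal submatrix on $I_g$. On $I_g$, let $H^-$ and $H^+$ be the unit lower and unit upper triangular matrices that make
$$H^\pm(B_{[g]}+\kappa2^gI)(H^\pm)^\top$$
diagonal. Entries between different groups are zero, and $H^\pm$ is the identity on indices with $B_{jj}=0$. We call $H^\pm$ the *filters* of $(B,\kappa)$.

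To remove the means, replace the observations by $(X_{2i}-X_{2i-1})/\sqrt2$ and $(Y_{2i}-Y_{2i-1})/\sqrt2$, again denoted $X_i$ and $Y_i$. A *batch* consists of $N$ of these from each sample. It yields
$$S=\frac1{2N}\sum_{i=1}^N(X_iX_i^\top+Y_iY_i^\top),\qquad D=\frac1N\sum_{i=1}^N(X_iX_i^\top-Y_iY_i^\top),$$
with $ES=\Sigma$ and $ED=\Delta$.

Take $2q$ disjoint batches. Half of them give $\tilde S_1,\dots,\tilde S_q$, and the others give $(S_1,D_1),\dots,(S_q,D_q)$. Start from $M_0=W_0^\pm=\mathbf 1\mathbf 1^\top$. For $l=1,\dots,q$, let $H_l^-$ be the lower filter of $(W^-_{l-1}\circ\tilde S_l,N^{q-l})$ and $H_l^+$ the upper filter of $(W^+_{l-1}\circ\tilde S_l,N^{q-l})$. Set
$$M_l=H_l^-(M_{l-1}\circ D_l)(H_l^+)^\top,\qquad W_l^\pm=H_l^\pm(W_{l-1}^\pm\circ S_l)(H_l^\pm)^\top. \tag{2.2}$$
The statistic and its normalizer are
$$T=\mathrm{tr}\,M_q,\qquad v=(4/N)^q\,\mathrm{tr}(W_q^-W_q^+). \tag{2.3}$$

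**Theorem 1.** *If the observations have finite second moments and $\Delta$ is diagonal, then $ET=\mathrm{tr}\,\Delta^q$.*

**Remark 1.** The matrices $W_l^\pm$ record the noise actually realized in the first $l$ steps, and the next filters are fitted to that noise. As a result, every step gains a factor of order $N$, although $\Sigma$ is never estimated consistently. Computing (2.3) takes $O\{q(p^3+Np^2)\}$ operations.

### 2.1 Size and power

We use two conditions.

**C1.** The original observations are distributed as $\mu_1+\Gamma_1Z_1$ and $\mu_2+\Gamma_2Z_2$, where $\Gamma_i\Gamma_i^\top=\Sigma_i$. The coordinates of $Z_i$ have mean zero, variance one and eighth moments at most $K$. Their mixed moments of total degree at most eight are those of independent variables.

**C2.** The diagonal entries of $\Sigma_1$ and $\Sigma_2$ are at most one, and $\Delta$ is diagonal.

**Remark 2.** Condition E1 of Jiang et al. (2023) implies C1. The variance bound in C2 fixes the scale. Singular matrices and dominant eigenvalues are allowed.

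Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. For an integer $R$, take $N=\lfloor n/(4qR)\rfloor$ and compute $R$ independent copies of $(T,v)$. Reject $H_0$ if $T^2>Rv/\alpha$ for at least one copy. If $N=0$, do not reject.

**Theorem 2.** *For each integer $q\ge1$ there are $R$ and $C$, depending only on $q,\alpha,\beta$, such that the following holds for normal data and all $n,p$. The test has size at most $\alpha$ for every common covariance matrix. Under C2, its power is at least $1-\beta$ whenever $|\mathrm{tr}\,\Delta^q|\ge C\rho_q$.*

For the two terms of $RI$, normality is unnecessary.

**Theorem 3.** *Let $q\in\{1,2\}$. There is $C=C(K,\alpha,\beta)$ such that, for all $n,p$, some polynomial time test has the following properties under C1 and C2. Its size is at most $\alpha$, and its power is at least $1-\beta$ whenever $|\mathrm{tr}\,\Delta^q|\ge C\rho_q$.*

### 2.2 Lower bounds

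**Theorem 4.** *Consider any test whose size is at most $\alpha$ for all centered normal null distributions satisfying C2.*

*(a) Let $s,b$ be positive integers with $sb\le p$, and let $\varepsilon>0$ with $n\varepsilon^2\le1/2$. There is a normal pair with $\Sigma_2=I/2$, and with $\Delta$ equal to $\varepsilon/2$ on $s$ diagonal entries and zero elsewhere, at which the power is at most*
$$\alpha+\tfrac12\{\exp(2sn\varepsilon^2/b)-1\}^{1/2}.$$

*(b) Let $k\ge8n$ be an integer and $0<r\le1/4$. There is a normal pair satisfying C2, with $\Delta=rI$, at which the power is at most*
$$\alpha+3r\sqrt{nk}+6pe^{-k/11}.$$
*This pair has $\Sigma_2\succeq I/4$ and $\|\Sigma_2\|^2/\mathrm{tr}\,\Sigma_2^2\le C(1/p+1/k)$ for an absolute constant $C$.*

The *minimax separation* is the infimum of those $t$ for which some test of size at most $\alpha$ has power at least $1-\beta$ at every pair in the model with $|\mathrm{tr}\,\Delta^q|\ge t$.

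**Corollary 1.** *For normal data satisfying C2, with $\log p\le n$, the minimax separation is of order $\rho_q$. In the submodel where $\Sigma_1$ and $\Sigma_2$ are diagonal, it is of order $\sqrt p/n^{q/2}$. The constants depend only on $q,\alpha,\beta$.*

For even $q$, the critical $\ell_q$ norm of $(\delta_1,\dots,\delta_p)$ is therefore of order $p^{1/(2q)}n^{-1/2}+p^{1/q}n^{-1}$, with a transition at $p=n^q$. Three cases illustrate the result.

**Case I:** Let $\Delta=rI$. Corollary 2 of Jiang et al. (2023) treats $r^2\asymp1/(n\sqrt p)$ for one autoregressive matrix $\Sigma_2$.

**Corollary 2.** *Under C1 and C2, size $\alpha$ and power $1-\beta$ are attainable whenever $|r|\ge C\{n\min(n,p)\}^{-1/2}$. For normal data with $\log p\le n$, this order is optimal. If moreover $n,p\to\infty$ and $0<r=o(1/n)$, then any sequence of tests as in Theorem 4 has power at most $\alpha+o(1)$ along some sequence of pairs satisfying Conditions E1–E3 of Jiang et al. (2023).*

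Thus their signal strength is detectable over all backgrounds when $p=o(n^2)$. When $n^2\ll p\le e^n$, no test extends their corollary to all backgrounds, even within their own conditions.

**Case II:** Let the $\delta_j$ have arbitrary signs, and let the variances be of order one. If the signs cancel, the general condition of Jiang et al. (2023) requires at least $\mathrm{tr}\,\Delta^2\gg p/n$. Theorem 3 requires only
$$\mathrm{tr}\,\Delta^2\ge C(\sqrt p/n+p/n^2).$$
This is smaller by a factor of order $\min(\sqrt p,n)$, and it holds for every correlation structure.

**Case III:** Let $s$ of the $\delta_j$ have absolute value $1/(4\sqrt n)$, and let the others vanish.

**Corollary 3.** *Suppose that the data are normal, C2 holds, and $p\le n^a$ for a fixed $a$. Size $\alpha$ and power $1-\beta$ are attainable whenever $s\ge C(a,\alpha,\beta)\sqrt p$. If $s=o(\sqrt p)$, the worst-case power of any test of size $\alpha$ is at most $\alpha+o(1)$, even for independent coordinates.*

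## 3. Discussion

For normal data with $\log p\le n$, our results give the order of the smallest detectable $|\mathrm{tr}\,\Delta^q|$ under arbitrary dependence. The tests are designed to establish this order. They split the sample many times and have large constants, and we make no claim about their performance in small samples. Their power guarantees concern diagonal alternatives only.

Several questions remain open. For $q\ge3$, our control of the size uses the rotation invariance of normal samples, and we do not know whether C1 suffices. When $\log p\gg n$, the upper bounds still hold, but Theorem 4 no longer matches them. The sharp constants are also unknown.

## Supplementary Materials

Write $d(B)=\sum_jB_{jj}^2$. Constants $C$ may change from line to line, and never depend on $n$, $N$, $p$ or the covariance matrices.

### S1. Four lemmas

**Lemma 1.** *Let $H$ be either filter of $(B,\kappa)$, with rows $h_j^\top$. Then*
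$$\|H\|^2\le2,\qquad\|h_j-e_j\|^2\le1/\kappa,\qquad h_j^\top Bh_j\le B_{jj},\qquad\|HBH^\top\|_F^2\le16\kappa\,d(B).$$

*Proof.* Indices with $B_{jj}=0$ correspond to zero rows of $B$ and can be ignored. Work on $I_g$, and put $\lambda=\kappa2^g$. The $j$th entry of the diagonal matrix $H(B_{[g]}+\lambda I)H^\top$ is a Cholesky pivot, so it is at most $B_{jj}+\lambda\le2\lambda$. Hence $HH^\top\preceq2I$ and $HB_{[g]}H^\top\preceq2\lambda I$ on $I_g$.

Since $h_{jj}=1$, the pivot equals $h_j^\top Bh_j+\lambda(1+\|h_j-e_j\|^2)$. Therefore
$$h_j^\top Bh_j+\lambda\|h_j-e_j\|^2\le B_{jj}\le2^g .$$
This proves the first three claims.

Write $HBH^\top=U^\top U$, and let $U_g$ consist of the columns of $U$ in $I_g$. Then
$$\|U_g^\top U_h\|_F^2\le\|U_g\|^2\|U_h\|_F^2\le2\kappa2^g\,\mathrm{tr}\,B_{[h]}.$$
Summing over $g\le h$ and doubling gives
$$\|HBH^\top\|_F^2\le8\kappa\sum_h2^h\,\mathrm{tr}\,B_{[h]}\le16\kappa\,d(B).\qquad\square$$

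The next lemma transfers these bounds to a matrix on which the filter was not fitted.

**Lemma 2.** *Let $H$ be either filter of $(\tilde B,\kappa)$, and let $B\succeq0$. Then*
$$\|HBH^\top\|_F^2+\kappa\,d(HBH^\top)\le32\kappa\,d(\tilde B)+2\kappa\,d(B)+20\|B-\tilde B\|_F^2 .$$

*Proof.* Put $\Xi=B-\tilde B$. Lemma 1 gives $\|HBH^\top\|_F^2\le32\kappa\,d(\tilde B)+8\|\Xi\|_F^2$. It also gives
$$0\le h_j^\top Bh_j=h_j^\top\tilde Bh_j+\Xi_{jj}+(h_j-e_j)^\top\Xi(h_j+e_j)\le B_{jj}+\kappa^{-1/2}\|\Xi(h_j+e_j)\|.$$
Since $\sum_j\|\Xi(h_j+e_j)\|^2\le\|H+I\|^2\|\Xi\|_F^2\le6\|\Xi\|_F^2$, we obtain
$$\kappa\,d(HBH^\top)\le2\kappa\,d(B)+12\|\Xi\|_F^2 .$$
Add the two bounds. $\square$

For fixed $P,P'\succeq0$, say that a random matrix $M$ is *controlled by* $(P,P')$ if $E\langle A,M\rangle^2\le\mathrm{tr}(A^\top PAP')$ for every fixed $A$.

**Lemma 3.** *Let $M$ and $\tilde M$ be independent and controlled by $(P_1,P_1')$ and $(P_2,P_2')$, respectively. Then $M\circ\tilde M$ is controlled by $(P_1\circ P_2,P_1'\circ P_2')$. For fixed $H$ and $H'$, the matrix $HMH'^\top$ is controlled by $(HP_1H^\top,H'P_1'H'^\top)$.*

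*Proof.* Write $P_2=\sum_af_af_a^\top$ and $P_2'=\sum_bg_bg_b^\top$. Put $F_a=\mathrm{diag}(f_a)$ and $G_b=\mathrm{diag}(g_b)$. Averaging first over $\tilde M$ and then over $M$ gives
$$E\langle A\circ M,\tilde M\rangle^2\le\sum_{a,b}E\langle F_aAG_b,M\rangle^2\le\sum_{a,b}\mathrm{tr}(A^\top F_aP_1F_aAG_bP_1'G_b).$$
Now use $\sum_aF_aP_1F_a=P_1\circ P_2$ and $\sum_bG_bP_1'G_b=P_1'\circ P_2'$. The second claim follows from $\langle A,HMH'^\top\rangle=\langle H^\top AH',M\rangle$. $\square$

**Lemma 4.** *Assume C1. For a fixed matrix $A$, let $\xi$ be $\langle A,D-\Delta\rangle$ or $\langle A,S-\Sigma\rangle$. Then*
$$E\xi^2\le CN^{-1}\mathrm{tr}(A^\top\Sigma A\Sigma),\qquad E\xi^4\le C(E\xi^2)^2,$$
*and*
$$\Pr\{|\langle A,D\rangle|\ge|\langle A,\Delta\rangle|\}\ge c_0, \tag{S.1}$$
*where $C$ and $c_0>0$ depend only on $K$.*

*Proof.* After differencing, the factors $Z$ still satisfy C1, with $16K$ in place of $K$, and $EZ_i^4\ge2$. For symmetric $B$,
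$$\mathrm{Var}(Z^\top BZ)=2\sum_{i\ne j}B_{ij}^2+\sum_i(EZ_i^4-1)B_{ii}^2,$$
which lies between $\|B\|_F^2$ and $C\|B\|_F^2$. The fourth central moment involves only moments of degree at most eight. It is therefore the same as for independent coordinates, and is at most $C\|B\|_F^4$ by the inequality of Whittle (1960).

Take $B$ to be the symmetric part of $\Gamma_i^\top A\Gamma_i$. Since $\Sigma_i\preceq2\Sigma$, we have $\|B\|_F^2\le4\,\mathrm{tr}(A^\top\Sigma A\Sigma)$. A sum of independent centered variables with kurtosis at most $C$ has kurtosis at most $\max(C,3)$. This proves the two moment bounds.

For (S.1), take $\xi=\langle A,D-\Delta\rangle$ and assume $E\xi^2>0$, the other case being trivial. Hölder's inequality gives $(E\xi^2)^3\le(E|\xi|)^2E\xi^4$. Since $E\xi=0$, also $E|\xi|/2\le\{E\xi^2\Pr(\pm\xi>0)\}^{1/2}$ for either sign. Hence each sign of $\xi$ has probability at least $1/(4C)$, and (S.1) follows. $\square$

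### S2. Proofs of Theorems 1 and 2

**The mean.** Put $U_l=\sum_j\delta_j^{q-l}(M_l)_{jj}$, so that $U_0=\mathrm{tr}\,\Delta^q$ and $U_q=T$. Condition on the batches of the first $l-1$ steps and on $\tilde S_l$. Then $H_l^\pm$ and $M_{l-1}$ are fixed, and $U_l$ is a linear function of $D_l$. The matrix $M_{l-1}\circ\Delta$ is diagonal, so by (2.1) the conditional mean of $U_l$ is $U_{l-1}$. All these variables are integrable because the filters are bounded. This proves Theorem 1.

Applying (S.1) conditionally at each step also gives
$$\Pr(|T|\ge|\mathrm{tr}\,\Delta^q|)\ge c_0^q. \tag{S.2}$$

**The size.** We condition as in a rotation test (Langsrud, 2005). Let $F_l$ be the $2N\times p$ data matrix of the batch giving $(S_l,D_l)$, divided by $\sqrt{2N}$. With $J=\mathrm{diag}(I_N,-I_N)$,
$$S_l=F_l^\top F_l,\qquad D_l=2F_l^\top JF_l.$$
Under $H_0$ and normality, the joint law is unchanged if each $F_l$ is replaced by $O_lF_l$, where the $O_l$ are independent Haar orthogonal matrices. This replacement changes none of $S_l$, $H_l^\pm$, $W_l^\pm$ and $v$. Make it, and condition on everything except the $O_l$.

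The orthogonal group acts irreducibly on the traceless symmetric matrices of order $2N$. That space has dimension $N(2N+1)-1\ge2N^2$. The second moment operator of $O_l^\top JO_l$ on it is therefore scalar, with trace $\|J\|_F^2=2N$. Consequently
$$E\langle A,D_l\rangle^2\le\frac4N\|F_lAF_l^\top\|_F^2=\frac4N\mathrm{tr}(A^\top S_lAS_l).$$
Thus the $D_l$ are conditionally independent and controlled by $(\gamma S_l,\gamma S_l)$, where $\gamma=2/\sqrt N$.

The matrix $M_0$ is controlled by $(W_0^-,W_0^+)$. By Lemma 3 and induction, $M_l$ is controlled by $(\gamma^lW_l^-,\gamma^lW_l^+)$. Taking $A=I$ shows that the conditional mean of $T^2$ is at most $v$. By Markov's inequality, each copy rejects with probability at most $\alpha/R$.

**The normalizer.** Assume normality and C2. Then $\mathrm{Var}(S_{jk})\le1/N$ and $ES_{jj}^2\le2$. For fixed $W$, and $\tilde S$ an independent copy of $S$, it follows that
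$$E\,d(W\circ S)\le2d(W),\qquad E\|W\circ(S-\tilde S)\|_F^2\le2\|W\|_F^2/N.$$
For either sign, put $\Psi_l=\|W_l^\pm\|_F^2+N^{q-l}d(W_l^\pm)$. All $W_l^\pm$ are positive semidefinite by the Schur product theorem. Lemma 2 gives
$$E\Psi_l\le68N^{q-l}E\,d(W_{l-1}^\pm)+\frac{40}NE\|W_{l-1}^\pm\|_F^2\le\frac{68}NE\Psi_{l-1}.$$
We have $\Psi_0=p^2+N^qp$ and $2\,\mathrm{tr}(W_q^-W_q^+)\le\|W_q^-\|_F^2+\|W_q^+\|_F^2$. Hence
$$Ev\le\bar v:=272^q\Big(\frac p{N^q}+\frac{p^2}{N^{2q}}\Big). \tag{S.3}$$

**The power.** By (S.3), $\Pr(v>2\bar v/c_0^q)\le c_0^q/2$. Suppose that
$$(\mathrm{tr}\,\Delta^q)^2>2R\bar v/(\alpha c_0^q).$$
By (S.2), each copy then rejects with probability at least $c_0^q/2$. The choice $R=\lceil2c_0^{-q}\log(1/\beta)\rceil$ gives power at least $1-\beta$.

If $n\ge4qR$, then $N\ge n/(8qR)$, so $\bar v\le C\rho_q^2$ and the theorem follows. If $n<4qR$, take $C>(4qR)^q$. The power claim is then vacuous, because C2 implies $|\mathrm{tr}\,\Delta^q|\le p$. $\square$

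### S3. Proof of Theorem 3

Put $\rho=\sqrt p/N^{q/2}+p/N^q$. We construct from $2q$ batches a statistic $T$ with two properties:

(i) for each $\eta\in(0,1)$ there is $C_\eta$ with $\Pr(|T|>C_\eta\rho)\le2\eta$ under $H_0$;

(ii) $\Pr(|T|\ge|\mathrm{tr}\,\Delta^q|/2)\ge c_0^2/2$ under C2.

These suffice. Take $R=\lceil2c_0^{-2}\log(1/\beta)\rceil$ copies and $\eta=\alpha/(2R)$, and reject if some copy has $|T|>C_\eta\rho$. Small $n$ is handled as before.

**The case $q=1$.** Use (2.3). Property (ii) follows from (S.2). Put $G^\pm=H_1^\pm\Sigma(H_1^\pm)^\top$. Under $H_0$, Lemmas 3 and 4 give
$$E(T^2\mid\tilde S_1)\le CN^{-1}\mathrm{tr}(G^-G^+).$$
Lemmas 2 and 4 give $E\|G^\pm\|_F^2\le C(p+p^2/N)$. Thus $ET^2\le C\rho^2$, which proves (i).

**The case $q=2$.** Here we fit all filters on separate batches. Use four batches, giving $S_1,S_2,D_3,D_4$. Put
$$L=1024,\qquad\lambda=L^2(1+p/N),\qquad\mathcal I=\{j:(S_1)_{jj}\le L\}.$$
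Let $Q=\lambda(S_{1,\mathcal I}+\lambda I)^{-1}$ on $\mathcal I$, extended by zeros, so that $0\preceq Q\preceq I$. Put $G=Q\Sigma Q$ and $\tilde G=QS_2Q$. Let $H^\pm$ be the filters of $(\tilde G\circ\tilde G,1)$, and define
$$T=\mathrm{tr}\big[H^-\{(QD_3Q)\circ(QD_4Q)\}(H^+)^\top\big].$$

*Proof of (i).* Constants may now depend on $\eta$. We first show that under $H_0$, with probability at least $1-\eta$,
$$\Sigma\preceq C\{S_1+(p/N)I\}. \tag{S.4}$$
We use the small-ball argument of Koltchinskii and Mendelson (2015). Let $\phi(x)=\min(|x|,1)$. By C1 and the Paley–Zygmund inequality, there is $b=b(K)>0$ such that $E\phi(u^\top X_1)\ge2b$ whenever $u^\top\Sigma u=1$. Symmetrization, contraction and $\mathrm{tr}\,\Sigma\le p$ give
$$E\sup_{\|u\|\le t}\Big|\frac1N\sum_{i=1}^N\phi(u^\top X_i)-E\phi(u^\top X_1)\Big|\le4t\sqrt{p/N}.$$
Take $t=\eta b\sqrt{N/p}/4$. With probability at least $1-\eta$, the supremum is at most $b$. On that event, every $u$ with $u^\top\Sigma u=1$ satisfies $\|u\|>t$ or $u^\top S_1u\ge b^2/2$. This proves (S.4).

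Condition on a first batch satisfying (S.4), and restrict all matrices to $\mathcal I$. Then
$$G\preceq C\lambda^2(S_1+\lambda I)^{-1}\preceq C\lambda I,\qquad(I-Q)\Sigma(I-Q)\preceq CS_1^2(S_1+\lambda I)^{-1}\preceq CS_1.$$
The second bound gives $G_{jj}\le2+2CL$. The first then gives
$$\|G\|_F^2\le\|G\|\,\mathrm{tr}\,G\le C(p+p^2/N).$$
By Lemma 4, $E\tilde G_{jj}^4\le C$ and $E(\tilde G_{jk}^2-G_{jk}^2)^2\le C(G_{jk}^2/N+1/N^2)$. Lemma 2 therefore yields
$$E\|H^\pm(G\circ G)(H^\pm)^\top\|_F^2\le C(p+p^2/N^2).$$
Given also the second batch, $QD_3Q$ and $QD_4Q$ are independent and controlled by $(CG/\sqrt N,CG/\sqrt N)$. Lemma 3 and the last display give
$$E(T^2\mid S_1)\le CN^{-2}(p+p^2/N^2)\le C\rho^2$$
on the event (S.4). Markov's inequality proves (i).

*Proof of (ii).* The matrix $A=(H^-)^\top H^+$ has $A_{jj}=1$ and $|A_{jk}|\le2$. Put $\Delta_Q=Q\Delta Q$. Given the first two batches, the mean of $T$ is $m=\langle A,\Delta_Q\circ\Delta_Q\rangle$. Since $\mathrm{tr}\,\Delta^2=\langle A,\Delta\circ\Delta\rangle$,
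$$|m-\mathrm{tr}\,\Delta^2|\le4\|\Delta\|_F\|\Delta_Q-\Delta\|_F\le8\|\Delta\|_F\|(I-Q)\Delta\|_F.$$
Moreover, $\|(I-Q)\Delta\|_F^2\le\sum_j\delta_j^2(1-Q_{jj})$. For $j\in\mathcal I$ we have $1-Q_{jj}\le(S_1)_{jj}/\lambda\le1/L$, and Markov's inequality gives $\Pr(j\notin\mathcal I)\le1/L$. Hence
$$E(m-\mathrm{tr}\,\Delta^2)^2\le(128/L)(\mathrm{tr}\,\Delta^2)^2.$$
It follows that $m\ge\mathrm{tr}\,\Delta^2/2$ with probability at least $1/2$. Applying (S.1) to $D_3$ and then to $D_4$ shows that $|T|\ge|m|$ with conditional probability at least $c_0^2$. This proves (ii). $\square$

### S4. Proof of Theorem 4

**Part (a).** This is the usual second moment argument (Ingster and Suslina, 2003). Take $s$ disjoint blocks of $b$ coordinates, and disturb one uniformly chosen coordinate in each block, independently. The likelihood ratio of this mixture to the null $\Sigma_1=\Sigma_2=I/2$ has second moment
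$$\Big[1+\frac{(1-\varepsilon^2)^{-n/2}-1}b\Big]^s\le\exp(2sn\varepsilon^2/b),$$
because $(1-\varepsilon^2)^{-n/2}\le e^{n\varepsilon^2}\le1+2n\varepsilon^2$. Total variation distance is at most half the square root of the chi-square divergence. This bounds the average power over the mixture, and hence the power at some pair.

**Part (b).** Let $V$ be a $k\times p$ matrix of independent $\mathcal N(0,1/k)$ variables, and set $\Sigma_2=(I+V^\top V)/4$. Let $\mathbb P_r$ be the law of the centered normal data with $\Sigma_1=\Sigma_2+rI$, averaged over $V$.

The $2n\times p$ data matrix can be written as $ZV/2$ plus independent normal noise. Here $Z$ is a $2n\times k$ standard normal matrix. The noise entries have variance $1/4+r$ in the first $n$ rows and $1/4$ in the others. Given $Z$, the *columns* of the data matrix are independent centered normal vectors with covariance
$$\frac{ZZ^\top+4kr\Pi}{4k}+\frac I4,\qquad\Pi=\mathrm{diag}(I_n,0).$$
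Thus $\mathbb P_r$ is obtained from the law of $ZZ^\top+4kr\Pi$ by a Markov kernel that does not depend on $r$. It suffices to bound the effect of translating a Wishart matrix, and this no longer involves $p$.

Put $\nu=k-2n\ge6n$. The density of $w=ZZ^\top$ is $f(w)\propto(\det w)^{(\nu-1)/2}e^{-\mathrm{tr}\,w/2}$ on the positive definite cone. Extended by zero, it is continuously differentiable. Its derivative in the direction $\Pi$ is $f\zeta/2$, where
$$\zeta=(\nu-1)\,\mathrm{tr}(\Pi w^{-1})-n.$$
By the inverse Wishart moment formulas (von Rosen, 1988), the variables $(\nu-1)(w^{-1})_{ii}$ have mean $1$, variance $2/(\nu-3)$ and pairwise covariance $2/\{\nu(\nu-3)\}$. Hence
$$E\zeta^2=\frac{2n(\nu+n-1)}{\nu(\nu-3)}\le\frac{14n}{3\nu}\le\frac{7n}k.$$
Integrating along the translation gives
$$\mathrm{TV}(\mathbb P_r,\mathbb P_0)\le\tfrac12\cdot4kr\cdot\tfrac12E|\zeta|\le3r\sqrt{nk}.$$

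It remains to enforce C2. Let $\mathcal E$ be the event that all columns of $V$ have squared norm in $[1/2,2]$ and that $\|V\|\le2(1+\sqrt{p/k})$. The chi-square Chernoff bounds and the Gaussian norm bound (Davidson and Szarek, 2001) give $\pi:=\Pr(\mathcal E^c)\le3pe^{-k/11}$.

On $\mathcal E$, both the null and the alternative satisfy C2. The test therefore rejects with probability at most $\alpha+\pi$ under $\mathbb P_0$. Its average power given $\mathcal E$ is then at most $\alpha+3r\sqrt{nk}+2\pi$, and some $V\in\mathcal E$ has power no larger than this average.

Finally, on $\mathcal E$ we have $\|\Sigma_2\|\le3(1+p/k)$. Since $V^\top V$ has rank at most $k$ and trace at least $p/2$,
$$\mathrm{tr}\,\Sigma_2^2\ge\{p+p^2/(4k)\}/16.$$
These two bounds give the last assertion. $\square$

### S5. Proofs of the corollaries

*Corollary 1.* The upper bound is Theorem 2. For the first term of the lower bound, apply Theorem 4(a) with $s=b=\lfloor\sqrt p\rfloor$ and $\varepsilon=c/\sqrt n$. For the second, apply Theorem 4(b) with $k=k_0n$ and $r=c/n$. Since $\log p\le n$, choosing $k_0$ large and then $c$ small makes both power bounds less than $1-\beta$. One of the two pairs has $\mathrm{tr}\,\Delta^q\ge c'\rho_q$.

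In the diagonal submodel, Theorem 4(a) still applies. The statistic $\sum_j\prod_{l=1}^q(D_l)_{jj}$ has null second moment at most $p(4/N)^q$ and satisfies (S.2). Repeating it as in S3 gives the matching upper bound.

*Corollary 2.* Apply Theorem 3 with $q=1$. For optimality, use Theorem 4(a) with $s=p$, $b=1$ and $\varepsilon=c/\sqrt{np}$, and Theorem 4(b) as above.

For the last claim, take $k=22n$. Conditions E1 and E3 hold by normality and the equal sample sizes. Condition E2 requires $\mathrm{tr}(\Sigma_i\Sigma_j)\to\infty$ and
$$\mathrm{tr}(\Sigma_i\Sigma_j\Sigma_{i'}\Sigma_{j'})=o\{\mathrm{tr}(\Sigma_i\Sigma_j)\,\mathrm{tr}(\Sigma_{i'}\Sigma_{j'})\}$$
for all indices in $\{1,2\}$. It holds because the two matrices commute, $I/4\preceq\Sigma_2\preceq\Sigma_1\preceq2\Sigma_2$, and $\|\Sigma_2\|^2=o(\mathrm{tr}\,\Sigma_2^2)$.

*Corollary 3.* Choose an even $q\ge\max(a,2)$. Then $\rho_q\le2\sqrt p/n^{q/2}$ and $\mathrm{tr}\,\Delta^q=4^{-q}s/n^{q/2}$, so Theorem 2 applies. For the converse, use Theorem 4(a) with $b=\lfloor p/s\rfloor$ and $\varepsilon=1/(2\sqrt n)$. $\square$
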